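# Access structures of perfect secret sharing with two-bit secrets and one-qubit shares

Claude

*Autonomous unpublished manuscript*

## Abstract

By superdense coding, a one-qubit share can carry two bits of a classical secret. Matsumoto constructed secret sharing schemes of this efficiency from hermitian self-orthogonal linear codes over $\mathbf F_4$. We ask whether arbitrary quantum states can do more. We prove that every perfect scheme with a two-bit secret and one-qubit shares has the access structure of a hermitian scheme, possibly a randomized one. The same holds for ramp schemes in which each two-bit symbol of the secret is either determined or completely hidden, given any shares and any other symbols. If, in addition, no participant is redundant and the associated matroid is 3-connected, then the scheme itself is hermitian, up to unitaries on the shares and a renaming of the secrets. We obtain the corresponding classification and uniqueness for perfect sharing of a one-qubit secret with one-qubit shares.

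## 1 Introduction

A secret sharing scheme divides a secret into shares so that *qualified* sets of participants can recover it and *forbidden* sets learn nothing. It is *perfect* if every set is of one of these two kinds, and it is a *ramp* scheme otherwise. In a perfect classical scheme, a share that matters is at least as large as the secret, and Brickell and Davenport [2] showed that equality forces the access structure to come from a matroid. Over very small alphabets, linear schemes already give all such access structures. This was proved for two and three symbols in [1]. For four symbols it was proved recently by Kalantari and Khazaei [7], who also report an independent proof by Beimel, Ben-Efraim, Farràs and Moya.

Quantum shares can be half as long as a classical secret. Gottesman [5] showed that this is optimal, attained it for many threshold structures with shares of large dimension, and asked when else it can be attained. Matsumoto [9, 10] determined the access structures of the schemes built from stabilizer codes. His construction from hermitian self-orthogonal codes [9, Theorem 19] gives perfect schemes with a two-bit secret and one qubit per participant. There it appears as one convenient special case of the stabilizer formalism. We ask whether it already gives everything that quantum mechanics allows.

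The difficulty is that general states form a continuum and have no algebraic structure to start from. The closest results concern quantum secrets. Sarvepalli and Raussendorf [14] constructed schemes from self-dual matroids, and Liu and Shao [8] studied general qubit schemes with few participants. Rains [13] proved that the five-qubit code is unique. Song and Cao [19] treated two seven-party access structures in every dimension. In particular, they showed that Steane's code is determined by its access structure, and they asked which other access structures force a stabilizer code. We know of no classification of general qubit schemes for an arbitrary number of participants.

In this paper we give such a classification. After the notations of Sect. 2, we state it in Sect. 3, for classical and for quantum secrets, together with uniqueness in the 3-connected case. It answers Gottesman's question for one-qubit shares, and it contains the four-symbol theorem of [7] and the uniqueness of the five-qubit and Steane codes. Section 4 introduces models of a matroid by qubits. We prove that the irreducible models of 3-connected non-regular matroids are linear over $\mathbf F_4$, first for whirls and the Fano matroid in Sect. 5 and then by induction in Sect. 6. Section 7 translates this back to secret sharing, and Sect. 8 concludes.

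## 2 Notations

Hilbert spaces are finite-dimensional, and $S(\cdot)$ is the von Neumann entropy in bits. We use the same letter for a subspace and for the orthogonal projection onto it. We write $[n]=\{1,\dots,n\}$, $X+e=X\cup\{e\}$ and $X-e=X\setminus\{e\}$.

Let $\mathbf F_4=\{0,1,\omega,\bar\omega\}$. For $X\subset E$, let $\mathbf F_4^X$ consist of the vectors of $\mathbf F_4^E$ that vanish outside $X$. Put $\langle w,w'\rangle_h=\sum_e\bar w_ew'_e$. A linear code $D$ is *self-orthogonal* if $D\subset D^{\perp h}$, or equivalently if all its weights are even [3].

Assigning the three Pauli matrices to the elements of $\mathbf F_4^*$ gives an operator $\sigma^w$ for each $w\in\mathbf F_4^E$. The operators $\sigma^w$ and $\sigma^{w'}$ commute if and only if $\langle w,w'\rangle_h\in\mathbf F_2$. An *eigenspace* of a self-orthogonal $D$ is a joint eigenspace of the $\sigma^w$, $w\in D$. It has dimension $2^{|E|}/|D|$, and its maximally mixed state has entropies
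$$S(X)=|X|-2\dim D\cap\mathbf F_4^X.\tag{1}$$

A *scheme* encodes a uniformly distributed secret $\mathbf m=(m_1,\dots,m_k)\in\mathbf F_4^k$ into an $n$-qubit density matrix $\rho_{\mathbf m}$, and gives one qubit to each participant. The $\rho_{\mathbf m}$ have mutually orthogonal supports and are otherwise arbitrary. For $A\subset[n]$, let $I(A)$ be the Holevo information between $\mathbf m$ and the shares in $A$. Then $A$ is qualified if $I(A)=2k$ and forbidden if $I(A)=0$. For $J\subset[k]$, put $m_J=(m_j)_{j\in J}$.

**Definition 1** A scheme is *symbolwise perfect* if $S(m_j|m_J,A)\in\{0,2\}$ for all $j$, $J$ and $A$. For $k=1$ this means that it is perfect. A participant $i$ is *essential* if $I(A+i)>I(A)$ for some $A$.

A *hermitian scheme* is given by linear codes $D_S\subset D_R\subset D_R^{\perp h}\subset\mathbf F_4^n$, a basis $g_1,\dots,g_k$ of $D_R$ modulo $D_S$, and an eigenspace $P$ of $D_R$. To encode $\mathbf m$, take $w\in D_S^{\perp h}$ with $\langle g_j,w\rangle_h=m_j$ for all $j$, and prepare the maximally mixed state on $\sigma^wP$. When $D_R=D_R^{\perp h}$, this is the pure-state scheme of [9, Theorem 19]. Otherwise it is the randomized version from [10]. With $D_J=D_S+\mathrm{span}\{g_j:j\in J\}$, Eq. (1) gives
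$$S(m_J,A)=2|J|+|A|-2\dim D_J\cap\mathbf F_4^A.\tag{2}$$
Hence every hermitian scheme is symbolwise perfect.

**Example 2** For $D_S=\{0\}$ and $D_R=\mathrm{span}\{(1,1)\}$, the four secrets are encoded into the four Bell states. We denote their density matrices by $\beta_m$.

We follow [12] for matroids, and write $r$ for rank and $\mathrm{cl}$ for closure. A code $D\subset\mathbf F_4^E$ *represents* $M$ if $\dim D\cap\mathbf F_4^X=|X|-r(X)$ for all $X$, that is, if $D$ is the kernel of a matrix whose columns represent $M$. Then $M$ is called *quaternary*, and $D^{\perp h}$ represents the dual $M^*$. A *3-connected* matroid is understood to have at least four elements. We use the following known results.

- **(M1)** A non-binary matroid has a $U_{2,4}$-minor. A binary non-regular matroid has the Fano matroid $F_7$ or its dual as a minor. A minor-minimal non-quaternary matroid is 3-connected [12].
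- **(M2)** Let $N$ be a 3-connected proper minor of a 3-connected $M$. Suppose that $N$ is not a wheel, and that if $N$ is a whirl then $M$ has no larger whirl minor. Then for some $e$, either $M\backslash e$ or $M/e$ is 3-connected and has an $N$-minor [16].
- **(M3)** Any two elements of a 3-connected matroid lie in a common minor isomorphic to $U_{2,4}$ or $M(K_4)$ [17].
- **(M4)** Any two representations of a 3-connected matroid by vectors over $\mathbf F_4$ differ by a semilinear bijection and by scaling of the vectors [6].
- **(M5)** In a 3-connected regular matroid, every element is the only common element of some two circuits. This follows from the max-flow min-cut property [15], as all cocircuits have at least three elements.
- **(M6)** A connected matroid is determined by its *port* at an element $0$, which is the family of sets $A\not\ni0$ with $0\in\mathrm{cl}(A)$ [12].

## 3 Necessary and sufficient conditions on access structures

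**Theorem 3** *Consider a symbolwise perfect scheme with one-qubit shares in which every participant is essential.*

1. *Some hermitian scheme has the same entropies $S(m_J,A)$ for all $J$ and $A$, and hence the same function $I$. It has $D_R=D_R^{\perp h}$ if and only if all $\rho_{\mathbf m}$ are pure.*
2. *The function $r(J\sqcup A)=(S(m_J,A)+|A|)/2$ is the rank function of a matroid $M$ on $[k]\sqcup[n]$. If $M$ is 3-connected, then the scheme becomes a hermitian scheme after a unitary on each share and a permutation of the secrets.*

For $k=1$, the matroid $M$ is connected and its port is the family of qualified sets. So $M$ depends only on the access structure.

**Corollary 4** *A family $\Gamma$ of subsets of $[n]$ is the family of qualified sets of a perfect scheme with a two-bit secret and one-qubit shares if and only if*
$$\Gamma=\{A: D_R\cap\mathbf F_4^A\neq D_S\cap\mathbf F_4^A\}$$
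*for some linear codes $D_S\subset D_R\subset D_R^{\perp h}\subset\mathbf F_4^n$ with $\dim D_R/D_S=1$.*

The proofs for this section are in Sect. 7. We first look at some examples.

**Example 5** In Corollary 4, a minimal qualified set is the support of a word of $D_R$, so it has even size. For a $t$-out-of-$n$ threshold structure, $M=U_{t,n+1}$ must be quaternary. If $t<n$, this forces $t\le3$ and so $t=2$. But words with supports $\{1,2\}$ and $\{1,3\}$ are not orthogonal. Thus the only possible thresholds are $t=n$ with $n$ even, and $D_R=\mathrm{span}\{(1,\dots,1)\}$ realizes them.

**Example 6** The assumption of 3-connectivity cannot be dropped. Index the Bell states by $\mathbf Z_4$, and let $\rho_m$ be the uniform mixture of $\beta_a\otimes\beta_b\otimes\beta_c$ over $a+b-c=m$. This is a perfect 6-out-of-6 scheme. With a suitable indexing, the support of $\rho_0$ is the code of [13, Theorem 7], which is not locally equivalent to a stabilizer code.

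**Remark 7** The analogue of Corollary 4 for qutrits is false. A port of the non-Pappus matroid has a perfect classical scheme with nine-symbol secret and shares [18]. Encode each share in a generalized Bell state of two qutrits, held by two different participants. The result is a perfect scheme with nine secrets and one-qutrit shares. By (M6), a matroid with this port has a non-Pappus minor, so it is representable over no field.

A scheme for a one-qubit *quantum* secret is a channel from one qubit to $n$ qubits. Let qubit $0$ be maximally entangled with the input, and let $I(A)$ be the mutual information between $0$ and $A$. Qualified and forbidden sets have $I(A)=2$ and $I(A)=0$, respectively, and we require $[n]$ to be qualified.

**Theorem 8** *The access structures of perfect schemes with a one-qubit secret and one-qubit shares are exactly the ports at $0$ of the matroids represented by self-orthogonal codes in $\mathbf F_4^{\{0\}\cup[n]}$ that do not vanish at $0$. If the matroid is 3-connected, then the access structure determines the scheme up to unitaries on the secret and on each share.*

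Both theorems come from the following statement about states.

**Theorem 9** *Let $\rho$ be a state of a set $E$ of qubits such that $S(X)-|X|$ is an even integer for every $X\subset E$. Then $r(X)=(S(X)+|X|)/2$ is the rank function of a quaternary matroid $M$, and every code $D$ representing $M$ is self-orthogonal and satisfies (1). If $M$ is 3-connected, then, up to a unitary on each qubit, $\rho$ is the maximally mixed state on an eigenspace of $D$.*

**Remark 10** For the matroids $U_{3,6}$ and $AG(3,2)$, Theorem 8 gives the uniqueness of the five-qubit code [13] and of Steane's code [19]. Theorem 9 also gives the main theorem of [7]. Indeed, suppose that random variables on four symbols have joint entropies $2r(X)$ for some matroid. Encoding each variable in a Bell state produces a state as in Theorem 9, whose matroid has the given one as a minor.

## 4 Qubit models of matroids

Let $\tau_0=1$, and let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices. For $u\in\mathbf R^3$ put $\sigma(u)=\sum_iu_i\tau_i$. With the normalized trace inner product, the algebra of $2\times2$ matrices is the orthogonal sum $\mathbf C\oplus V$, where $V=\mathbf C^3$ consists of the traceless matrices.

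An *axis* is a line in $\mathbf R^3$. We represent it by a unit vector $x$, whose sign will not matter, and we write $[x]$ for the projection $xx^T$ on $V$. A *frame* is a set of three mutually orthogonal axes.

Let a Hilbert space $K$ carry commuting unital copies $\mathcal A_e$ ($e\in E$) of the $*$-algebra of $2\times2$ matrices. Write $\sigma_e(u)\in\mathcal A_e$ for the copy of $\sigma(u)$, and $\mathcal A_X$ for the algebra generated by the $\mathcal A_e$ with $e\in X$. For a subspace $Q\ne0$ of $K$, let $K_X$ be the span of $\mathcal A_XQ$.

**Definition 11** The pair $(K,Q)$ is a *model* of a matroid $M$ on $E$ if $K_E=K$ and, for all $X$, $e$ and $u$,
$$\sigma_e(u)K_X\subset K_X\ \text{ if }e\in\mathrm{cl}(X),\qquad\sigma_e(u)K_X\perp K_X\ \text{ if }e\notin\mathrm{cl}(X).$$

In a model, $K_X=K_{\mathrm{cl}(X)}$. For $e\notin\mathrm{cl}(X)$, the space $K_{X+e}$ is the orthogonal sum of the images of $K_X$ under $\tau_0,\dots,\tau_3\in\mathcal A_e$. The following facts are immediate from this.

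- **(F1)** For independent $X$, multiplication identifies $\mathcal A_X\otimes Q$ unitarily with $K_X$. In general $\dim K_X=4^{r(X)}\dim Q$.
- **(F2)** The average of the projection $Q$ over conjugation by the Pauli operators on $X$ is a multiple of $K_X$.
- **(F3)** If $r(X+e+f)=r(X)+2$, then $K_{X+e}\ominus K_X$ and $K_{X+f}\ominus K_X$ are orthogonal. In particular $K_{X+e}\cap K_{X+f}=K_X$.
- **(F4)** The pair $(K_{E\setminus Y},K_X)$ is a model of the minor $M/X\backslash Y$.

We put $L_e=K_{\{e\}}\ominus Q$. A *summand* is a subspace invariant under $\mathcal A_E$ and under the projection $Q$. A nonzero summand is again a model of $M$. Every model is an orthogonal sum of *irreducible* ones, which have no proper nonzero summand.

A *labeling* assigns to each $e$ a frame and a bijection from $\mathbf F_4^*$ onto it. It defines operators $\sigma^w\in\mathcal A_E$ up to sign. Any two labelings differ by a unitary on each qubit.

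**Definition 12** A model is *linear* if, for some labeling and some linear code $C\subset\mathbf F_4^E$ of dimension $|E|-r(E)$, every $\sigma^w$ with $w\in C$ preserves $Q$. A matroid is *rigid* if all its irreducible models are linear.

**Theorem 13** *Every 3-connected non-regular matroid is rigid. Every matroid that has a model is quaternary.*

The proof is completed in Sect. 6. The rest of this section collects four lemmas. For a triangle $\{f,g,h\}$ of $M/X$ and axes $x,y$, put
$$N_X^{fg}(x,y)=\{\xi\in K_X:\sigma_f(x)\sigma_g(y)\xi\in K_{X+h}\}.$$
The element $h$ will be clear from the context.

**Lemma 14**

1. *In a linear model, let $\partial:\mathbf F_4^E\to\mathbf F_4^E/C$ be the quotient map, $v_e$ the image of the $e$th unit vector, and $\langle X\rangle$ the span of $\{v_e:e\in X\}$. The spaces $K^{\partial w}=\sigma^wQ$ are mutually orthogonal, $K_X=\bigoplus_{s\in\langle X\rangle}K^s$, and $C$ represents $M$.*
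2. *An irreducible model is linear if, for some labeling, a linear code of dimension $|E|-r(E)$ preserves a nonzero subspace $Q'\subset Q$.*
3. *Let $K$ be an orthogonal sum of linear summands $\Lambda_t$, let $r(X)=r(E)-2$, and let $\{f,g,h\}$ be a triangle of $M/X$. Each $\Lambda_t$ has three "matched" pairs of axes, forming a bijection between its frames at $f$ and $g$, such that $\mathcal A_{\{f,g\}}N_X^{fg}(x,y)$ is the sum of those $\Lambda_t$ in which $(x,y)$ is matched.*

**Proof** Let $B$ be a basis. The spaces $\sigma^wQ$ with $w\in\mathbf F_4^B$ are mutually orthogonal, so in parts 1 and 2 the code is a complement of $\mathbf F_4^B$. Part 1 follows, its last claim by comparing dimensions with (F1). In part 2, $\mathcal A_EQ'=\mathcal A_B\otimes Q'$ is a summand, so $Q'=Q$.

For part 3 we may treat each summand separately. Call the axes labeled $\lambda$ and $\mu$ matched if $\lambda v_f+\mu v_g\in\langle X+h\rangle$. This is a bijection. The nine products of a Pauli operator at $f$ and one at $g$ send $K_X$ to mutually orthogonal spaces. The three matched ones lie in $K_{X+h}$, and the others are orthogonal to it. So a nonzero $\xi\in K_X$ lies in $N_X^{fg}(x,y)$ exactly when the rank-one matrix $xy^T$, written in the two frames, is supported on the matched positions. This means that $(x,y)$ is a matched pair. □

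**Lemma 15** *If $M^*$ is rigid, then $M$ is rigid.*

**Proof** Let $\psi$ be a pure state of the qubits $E$ and two systems $R,R'$. Say that $e$ is *decoupled* from a system $Z$ if $\psi_{eZ}=\frac12\tau_0\otimes\psi_Z$, or equivalently $S(e|Z)=1$. Consider the following condition on all partitions $E=X\sqcup\{e\}\sqcup Y$:
$$e\text{ is decoupled from }XR'\text{ if }e\notin\mathrm{cl}(X),\text{ and from }YR\text{ if }e\in\mathrm{cl}(X).\tag{3}$$
Let $Q$ be the support of $\psi_{ER}$. The first decoupling is equivalent to $\sigma_e(u)K_X\perp K_X$ for all $u$. The second makes $K_X=(\mathbf C^2)^{\otimes X}\otimes\operatorname{supp}\psi_{eYR}$ invariant under $\mathcal A_e$. So (3) implies that $Q$ gives a model of $M$. Now $e\in\mathrm{cl}(X)$ holds exactly when $e$ is outside the closure of $Y$ in $M^*$. Hence (3) also implies that the support $Q^*$ of $\psi_{ER'}$ gives a model of $M^*$.

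Given an irreducible model of $M$, write $K=(\mathbf C^2)^{\otimes E}\otimes R$. Let $\psi$ purify $Q/\dim Q$ with $\dim R'=\dim Q$. By (F2), condition (3) holds and $\psi_R$ is maximally mixed. Thus $\psi$ is maximally entangled between $Q^*$ and $R$.

A summand of the model $Q^*$ is given by a projection $z$ on $R'$ that preserves $Q^*$. Then $z\psi=z'\psi$ for a projection $z'$ on $R$, and this equation shows that $z'$ preserves $Q$. So $z'$, and hence $z$, is $0$ or $1$. The model $Q^*$ is therefore irreducible, and so linear with some code $C$.

For $w\notin C$ we have $\sigma^wQ^*\perp Q^*$, so $\langle\psi|\sigma^w\otimes b|\psi\rangle=0$ for every operator $b$ on $R$. Hence $Q=\sum_{w\in C}\sigma^w\otimes b_w$ for some operators $b_w$, and $C^{\perp h}$ preserves $Q$. □

**Lemma 16** *If three projections satisfy $p_ip_j=p_ip_lp_j$ whenever $\{i,j,l\}=\{1,2,3\}$, then they commute.*

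**Proof** In the Hilbert–Schmidt norm, $\|p_ip_j\|=\|p_ip_lp_j\|\le\|p_ip_l\|$. By symmetry equality holds, so $p_ip_j=p_ip_l$. Taking adjoints, $p_jp_i=p_lp_i$. Hence $p_jp_l=p_jp_i=p_lp_i=p_lp_j$. □

Let a single qubit algebra $\mathcal A$ act on $H$. Call $L\subset H$ *transversal* if $\sum_{i=0}^3\tau_iL\tau_i=1$. Equivalently, $\sigma(u)L\perp L$ for all $u$ and $\dim L=\frac14\dim H$. The second part of the next lemma is a form of the rigidity of superdense coding, due to Nayak and Yuen [11]. We include a short proof.

**Lemma 17**

1. *Let $L_0\perp L_1$ be transversal. Then $L_0$ is the orthogonal sum, over all axes $x$, of the spaces $\pi_x=\{\xi\in L_0:\sigma(x)\xi\in L_1\}$. On $V\otimes L_0\subset H$ we have $L_1=\sum_x[x]\otimes\pi_x$, so the $\pi_x$ are the joint spectral projections of the entries of this $3\times3$ operator matrix.*
2. *Let $H=L_0\oplus\dots\oplus L_3$ be an orthogonal sum of transversal subspaces. Then $H$ is an orthogonal sum of subspaces $H_a$, indexed by ordered frames $a=(a_1,a_2,a_3)$ and invariant under $\mathcal A$ and all $L_j$. On $H_a$, the operator $\sigma(a_j)$ interchanges $L_0$ with $L_j$, and interchanges the other two.*

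**Proof** Put $c_i=L_0\tau_iL_1$ for $i=1,2,3$. Inserting $\sum_i\tau_iL_0\tau_i=1$ into $L_1\tau_3L_1=0$ gives $c_1^*c_2=c_2^*c_1$, and similarly for the other pairs. Exchanging the roles of $L_0$ and $L_1$ gives $c_ic_j^*=c_jc_i^*$, and also $\sum_ic_ic_i^*=L_0$. So $c_ic_j^*c_{i'}c_{j'}^*$ is symmetric in its four indices.

The entries $c_ic_j^*$ of $L_1$ are therefore commuting hermitian operators. On a joint eigenspace they form a real symmetric matrix of trace one with vanishing $2\times2$ minors, which is some $[x]$. This proves part 1.

For part 2, let $\pi^j_x$ be the projections belonging to $L_0$ and $L_j$. Since $L_i\perp L_j$, we have $\pi_x^i\pi_y^j=0$ for $i\ne j$ unless $x\perp y$. For a frame $\{x,y,z\}$, inserting $\sum_{z'}\pi_{z'}^3=L_0$ gives $\pi_x^1\pi_y^2=\pi_x^1\pi_z^3\pi_y^2$, and likewise in every other order. By Lemma 16 all these projections commute. Take $H_a=\mathcal A\otimes\pi^1_{a_1}\pi^2_{a_2}\pi^3_{a_3}$. □

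## 5 Rigidity of whirls and of the Fano matroid

**Proposition 18** *The matroid $U_{2,4}$ is rigid.*

**Proof** Take an irreducible model on $\{1,2,3,4\}$. By (F3), $K=Q\oplus L_1\oplus\dots\oplus L_4\oplus L_5$, where the remainder $L_5$ also has dimension $3\dim Q$. For $i\le4$, the algebra $\mathcal A_i$ acts on $H^i=K\ominus K_{\{i\}}$, which is the sum of the four $L_j$ with $j\ne i$. Three of these are transversal by definition, and so $L_5$ is transversal by subtraction.

Apply Lemma 17 to $H^1$. On $H_a$, let $a_j$ be the axis that interchanges $L_2$ and $L_j$, where $j\in\{3,4,5\}$ is read modulo 3. For a cyclically ordered frame $\phi$, let $H_\phi$ be the sum of the $H_a$ over the three rotations $a$ of $\phi$. This grouping is the same if $L_3$ or $L_4$ takes the role of $L_2$.

*Step 1: $H_\phi=\mathcal A_1\otimes V\otimes Q_\phi$ for some $Q_\phi\subset Q$, inside $K=\mathcal A_1\otimes\mathcal A_2\otimes Q$.*

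On $W=L_3\oplus L_4\oplus L_5=V\otimes V\otimes Q$ define
$$T_i(u)=\sum_jL_{j+1}\sigma_i(u)L_j\qquad(i=1,2).$$
We have $\sigma_2(v)L_j\subset L_1\oplus L_{j+1}\oplus L_{j+2}$ and $\sigma_1(u)L_{j+2}\subset L_2\oplus L_j\oplus L_{j+1}$. Hence
$$T_1(u)T_2(v)=\sum_jL_{j+2}\sigma_1(u)\sigma_2(v)L_j,$$
and by symmetry this equals $T_2(v)T_1(u)$.

On $H_a\cap L_j$ we have $T_1(u)=\langle u,a_{j+2}\rangle\sigma_1(a_{j+2})$. So, as $u$ runs over an orthonormal basis, $\sum_uT_1(u)^*T_1(u)=\sum_uT_1(u)T_1(u)^*=W$. As in the usual description of the fixed points of a unital channel, expanding the Hilbert–Schmidt norms now gives
$$\sum_u\|[T_1(u)^*,T_2(v)]\|^2=\sum_u\|[T_1(u),T_2(v)]\|^2=0.$$
Thus $T_2(v)$ commutes with the $*$-algebra generated by the $T_1(u)$.

For $G=T_1(u)T_1(u')$, the operator $G^*G$ acts on $H_a\cap L_j$ as the scalar $\langle u,a_j\rangle^2\langle u',a_{j+2}\rangle^2$. These scalars determine the cyclically ordered frame, so the projection $H_\phi\cap W$ belongs to that algebra. It therefore commutes with $W\sigma_2(v)W=T_2(v)+T_2(v)^*$. It also commutes with $W\sigma_1(u)W$.

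These compressions are the spin-one operators on the two factors $V$, and they generate all operators on $V\otimes V$. Hence $H_\phi\cap W=V\otimes V\otimes Q_\phi$. Applying $\mathcal A_1$ proves Step 1.

*Step 2: only one $\phi$ occurs.*

Let $Z=\mathcal A_1\otimes\mathcal A_2\otimes Q_\phi$. This projection commutes with $\mathcal A_1$, $\mathcal A_2$, $Q$ and $H^1$, and $ZH^1=H_\phi$. Step 1 with 3 in place of 2 gives a projection $Z'$ that commutes with $\mathcal A_3$ and $H^1$ and has $Z'H^1=H_\phi$. So $Y=[Z,\sigma_3(u)]$ satisfies $H^1YH^1=0$.

Write $Y$ in blocks with respect to $K=\bigoplus_{i=0}^3\tau_iK_{\{1\}}$, where $\tau_i\in\mathcal A_2$. The blocks whose two indices are nonzero vanish. Since $Y$ commutes with $\mathcal A_2$, conjugation by $\tau_l$ shows that the blocks whose two indices differ from $l$ vanish as well. Thus $Y=0$. In the same way $Z$ commutes with $\mathcal A_4$, so $Z$ is a summand. This proves Step 2.

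*Step 3: the code.*

By symmetry, Step 2 holds for each $H^i$. Let $(x_\alpha)$ and $(y_\gamma)$, with indices in $\mathbf Z_3$, be the cyclically ordered frames of qubits 1 and 2. By Lemma 17, $L_j=\sum_\alpha[x_\alpha]\otimes\pi_{\alpha-j}$ for projections $\pi_0,\pi_1,\pi_2$ on $L_2$, and there is a similar expression in the $[y_\gamma]$. Together they give
$$L_j=\sum_{\alpha,\gamma}[x_\alpha]\otimes[y_\gamma]\otimes p_{\alpha+\gamma-j},$$
where $p_0,p_1,p_2$ are projections with sum $Q$.

For $j=3,4$ and $\xi\in Q$ we have
$$\sigma_j(u)\xi=\sum_{\alpha,\gamma}x_\alpha\otimes y_\gamma\otimes t_{\alpha\gamma}\xi,\qquad t_{\alpha\gamma}=Q\sigma_1(x_\alpha)\sigma_2(y_\gamma)\sigma_j(u)Q.$$
The operator $t_{\alpha\gamma}$ is hermitian and has range in $p_{\alpha+\gamma-j}$, so it commutes with every $p_i$. Thus $\mathcal A_1\otimes\mathcal A_2\otimes p_i$ is a summand. After shifting indices we may assume $p_0=Q$, that is, $\sigma_1(x_\alpha)\sigma_2(y_{j-\alpha})Q\subset L_j$.

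The same argument for the pair $(1,j)$ gives a frame $(z^j_\alpha)$ with $\sigma_1(x_\alpha)\sigma_j(z^j_\alpha)Q\subset L_2$. Hence
$$\sigma_1(x_\alpha)\sigma_2(y_{j-\alpha})\sigma_j(z_\alpha^j)Q\subset K_{\{j\}}\cap K_{\{2\}}=Q.$$
Label $x_\alpha$ and $z_\alpha^j$ by $\omega^\alpha$, and $y_\gamma$ by $\omega^{-\gamma}$. Then the linear code spanned by $(1,1,1,0)$ and $(1,\bar\omega,0,1)$ preserves $Q$. □

**Proposition 19** *Every whirl is rigid.*

**Proof** The whirl of rank 2 is $U_{2,4}$. Take an irreducible model of the whirl of rank $\nu\ge3$. It has spokes $a_i$, rim elements $b_i$ and triangles $\{a_i,b_i,a_{i+1}\}$ for $i\in\mathbf Z_\nu$, and its rim is a basis.

Call $(f,g,h)$ a *flag* if it is one of these triangles, listed with the rim element in the middle. Let $g'$ be the rim element of the other triangle through $f$, and let $X$ be the rim without $g$ and $g'$. In $M/X$, the spokes $h'\ne f$ are all parallel, and each forms a $U_{2,4}$ with $f,g,g'$. By Proposition 18, the model $(K,K_X)$ of each of these minors is a sum of linear models.

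Any two elements of the triangle extend $X$ to a basis. So, for every ordered pair from the triangle,
$$N_X(x,y)=\mathcal A_X\otimes N_\emptyset(x,y).\tag{4}$$
Thus $\mathcal A_{\{f,g\}}N_X^{fg}(x,y)$ is invariant under $\mathcal A_{X+f+g}$ and $Q$. By Lemma 14(3) and $K_{X+h'}=K_{X+h}$, it is also invariant under $\mathcal A_{g'}$ and every $\mathcal A_{h'}$. Hence it is $0$ or $K$.

It follows that $N^{fg}_\emptyset(x,y)=Q$ for three pairs $(x,y)$, and that it is $0$ for all others. These three are the matched pairs of every linear summand of the above minors. So each flag determines frames at $f$ and $g$. The two flags starting with $f$ use the same minors, and give the same frame at $f$.

A linear summand of the minor on $\{f,g,g',h\}$ also matches each $y$ in the frame at $g$ with an axis $z$ at $h$. By (4), $N_\emptyset^{hg}(z,y)\ne0$, so it equals $Q$ by the result for the flag $(h,g,f)$. Therefore the two flags through $g$ give the same frame at $g$, and
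$$\sigma_f(x)\sigma_g(y)\sigma_h(z)Q\subset K_{\{h\}}\cap K_{\{f\}}=Q.$$

Label the frame of $a_1$, and transport the labels around the whirl. On each triangle the words $(\lambda,\lambda,\lambda)$ then preserve $Q$, except on the last one, where they are $(\lambda,\lambda,\theta(\lambda))$ for a permutation $\theta$ of $\mathbf F_4^*$. If $\theta(\lambda)=\lambda$, the sum of the $\nu$ words for $\lambda$ is a nonzero word supported on the rim, which is impossible because the rim is independent. So $\theta$ is multiplication by $\omega$ or $\bar\omega$, and these words generate a linear code of dimension $\nu$. □

**Proposition 20** *The Fano matroid is rigid.*

**Proof** Take an irreducible model, and identify $E$ with $\mathbf F_2^3\setminus\{0\}$. Write $V_a$ for the copy of $V$ in $\mathcal A_a$. For $a\ne b$, let $L^{ab}$ be $L_{a+b}$ regarded as a projection on $V_a\otimes V_b\otimes Q$. Lemma 17(1), applied in $K_{\{a,b\}}\ominus K_{\{a\}}$ and in $K_{\{a,b\}}\ominus K_{\{b\}}$, gives
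$$L^{ab}=\sum_x[x]_a\otimes\pi_x^{ab}=\sum_y[y]_b\otimes\pi_y^{ba}.\tag{5}$$
Here the $\pi_x^{ab}$ are projections with sum $1$ on $V_b\otimes Q$. Let $\mu_x^{ab}$ be the partial trace of $\pi_x^{ab}$ over $V_b$. By (5),
$$\sum_x[x]\otimes\mu_x^{ab}=1.\tag{6}$$

*Step 1: pairs of axes.*

Let $a,b,c$ be non-collinear and $d=a+b+c$. On $V_a\otimes V_b\otimes V_c\otimes Q\subset K$, the range of $L^{ab}$ is the sum of $L_d$ and a subspace of $K_{\{c,d\}}\ominus K_{\{d\}}$. By (F3) and symmetry,
$$L^{ab}L^{ac}=L^{ab}L^{bc}=L^{ac}L^{bc}=L_d.\tag{7}$$
In particular these projections commute. As $L^{bc}$ acts trivially on $V_a$, it commutes with $\pi_x^{ab}$ and $\pi_x^{ac}$. Comparing spectral projections in (7) gives $L^{bc}\pi_x^{ab}=L^{bc}\pi_x^{ac}$. Multiplying the first equality of (7) by $\pi_x^{ab}$ on the left and $\pi_{x'}^{ac}$ on the right, we get
$$[x][x']\otimes\pi_x^{ab}\pi_{x'}^{ac}=\delta_{xx'}\,[x]\otimes L^{bc}\pi_x^{ab}.$$
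So $\pi_x^{ab}$ commutes with $\pi_x^{ac}$. Also, if $x$ and $x'$ are neither equal nor orthogonal, then $\pi_x^{ab}\pi_{x'}^{ac}=0$, and hence $\pi_x^{ab}\mu_{x'}^{ac}=0$.

By (6), $\sum_{x'}\langle x,x'\rangle^2\mu_{x'}^{ac}=1$, so $\pi_x^{ab}=\pi_x^{ab}\mu_x^{ac}$. A partial trace gives $\mu_x^{ab}=\mu_x^{ab}\mu_x^{ac}$. The same holds with $b$ and $c$ exchanged. Hence $\mu_x^{ab}$ is a projection $\mu_x^a$ that does not depend on $b$.

Now $L^{ab}([x]\otimes\mu_x^a)=[x]\otimes\pi_x^{ab}$ is hermitian. So $[x]\otimes\mu_x^a$ commutes with $L^{ab}$, and hence with each $\pi_y^{ba}$. Write its product with $\pi_y^{ba}$ as $[x]\otimes p_{xy}^{ab}$. Then
$$\pi_x^{ab}=\sum_y[y]\otimes p_{xy}^{ab},\qquad\mu_x^a=\sum_yp_{xy}^{ab},$$
and the second sum is orthogonal. It follows that $p_{xy}^{ab}=N_\emptyset^{ab}(x,y)=p_{yx}^{ba}$.

*Step 2: for distinct $a,b,c$, the projections $p_{xy}^{ab}$ and $p_{xz}^{ac}$ commute, and their product is at most $p_{yz}^{bc}$.*

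Suppose that $a,b,c$ are non-collinear. Then the commutation follows from that of $\pi_x^{ab}$ and $\pi_x^{ac}$. If $\xi$ lies in both spaces, then $x\otimes y\otimes z\otimes\xi\in L_d\subset L^{bc}$ by (7), which gives the inequality.

If they are collinear, take $d$ off their line. The previous case gives $p_{xy}^{ab}=\sum_up_{ux}^{da}p_{uy}^{db}$, and similarly for $p^{ac}_{xz}$. The $p_{ux}^{da}$ are orthogonal for different $u$. So $p_{xy}^{ab}p_{xz}^{ac}=\sum_up_{ux}^{da}p_{uy}^{db}p_{uz}^{dc}$, which is a projection below $p_{yz}^{bc}$.

*Step 3: tuples of axes.*

For a tuple of axes $\mathbf x=(x_a)_{a\in E}$, let $\Pi_{\mathbf x}$ be the intersection of all $p^{ab}_{x_ax_b}$. By Step 2, $\Pi_{\mathbf x}=\prod_{b\ne a}p^{ab}_{x_ax_b}$ for each $a$. So (6) becomes
$$\sum_{\mathbf x}[x_a]\otimes\Pi_{\mathbf x}=1\qquad(a\in E).\tag{8}$$
Projections with sum $1$ are mutually orthogonal. Hence $\Pi_{\mathbf x}\Pi_{\mathbf y}=0$ unless $\mathbf x=\mathbf y$ or $\mathbf x\perp\mathbf y$, where the latter means $x_a\perp y_a$ for every $a$.

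For mutually orthogonal $\mathbf x,\mathbf y,\mathbf z$, Eq. (8) gives $\sum_{\mathbf v}\langle z_a,v_a\rangle^2\Pi_{\mathbf v}=1$, and therefore $\Pi_{\mathbf x}\Pi_{\mathbf y}=\Pi_{\mathbf x}\Pi_{\mathbf z}\Pi_{\mathbf y}$. By Lemma 16 all the $\Pi_{\mathbf x}$ commute. Applying (8) to a joint eigenvector, we find mutually orthogonal $\mathbf x,\mathbf y,\mathbf z$ with
$$Q'=\Pi_{\mathbf x}\Pi_{\mathbf y}\Pi_{\mathbf z}=\Pi_{\mathbf x}\Pi_{\mathbf y}\ne0.$$

*Step 4: the code.*

For a line $\ell$ and any tuple $\mathbf v$, put $g_{\mathbf v}^\ell=\prod_{a\in\ell}\sigma_a(v_a)$. Let $\xi\in\Pi_{\mathbf v}$. The vector $g^\ell_{\mathbf v}\xi$ lies in $K_{\{a\}}$ for each $a\in\ell$, and so in $Q$. For another line $\ell'$, the operator $g_{\mathbf v}^{\ell'}g_{\mathbf v}^\ell$ is the product of the $\sigma_a(v_a)$ over a four-element circuit. By (7) it maps $\xi$ into $K_{\{d\}}$ for each $d$ in that circuit, and so into $Q$. Conversely, a vector of $Q$ that every $g^{\ell'}_{\mathbf v}$ maps into $Q$ lies in $\Pi_{\mathbf v}$. Hence $g^\ell_{\mathbf v}$ preserves $\Pi_{\mathbf v}$.

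Fix $\ell$ and drop it from the notation. For $\xi\in Q'$, let $\eta=g_{\mathbf x}\xi\in\Pi_{\mathbf x}$. The vector $g_{\mathbf y}\eta$ is a multiple of $g_{\mathbf z}\xi$, so it lies in $\Pi_{\mathbf z}\subset Q$. Therefore $\eta\in p^{ab}_{y_ay_b}$ for distinct $a,b\in\ell$, and $\eta=\sum_{\mathbf v}\Pi_{\mathbf v}\eta$ over the tuples $\mathbf v$ that agree with $\mathbf y$ on $\ell$.

Each such $\Pi_{\mathbf v}$ commutes with $g_{\mathbf y}$. So if $\Pi_{\mathbf v}\eta\ne0$, then both $\Pi_{\mathbf v}\Pi_{\mathbf x}$ and $\Pi_{\mathbf v}\Pi_{\mathbf z}$ are nonzero, which forces $\mathbf v=\mathbf y$. Thus $\eta\in Q'$.

By symmetry, $g_{\mathbf x}^\ell$, $g_{\mathbf y}^\ell$ and $g_{\mathbf z}^\ell$ preserve $Q'$ for every $\ell$. Label $x_a,y_a,z_a$ by $1,\omega,\bar\omega$. The multiples of the incidence vectors of the lines generate a linear code of dimension 4, and Lemma 14(2) applies. □

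## 6 Rigidity of 3-connected non-regular matroids

**Proposition 21** *Let $M$ and $M\backslash e$ be 3-connected, and either both binary or both non-binary. If $M\backslash e$ is rigid, then $M$ is rigid.*

**Proof** Let $(K,Q)$ be an irreducible model of $M$. Forgetting $\mathcal A_e$ gives a model of $M\backslash e$ on the same space. It is an orthogonal sum of linear models $(\Lambda_t,Q_t)$ with codes $C_t$.

*Step 1: all $\Lambda_t$ have the same frame at each $f\ne e$.*

By (M3), $e$ and $f$ lie in a minor $M/X\backslash Y$ isomorphic to $U_{2,4}$ or $M(K_4)$. We may take $X$ so that $M/X$ has the same rank as this minor.

Suppose that the minor is $U_{2,4}$, on $\{e,f,g,h\}$. By Lemma 14(3), the space $\mathcal A_{\{f,g\}}N_X^{fg}(x,y)$ is a sum of some $\Lambda_t$. By Proposition 18 and the same lemma applied to the minor, it is invariant under $\mathcal A_e$. So it is $0$ or $K$, and all $\Lambda_t$ have the same matched pairs.

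Suppose that the minor is $M(K_4)$. Here we adapt the argument of [13, Theorem 13]. Take a triangle $T$ of the minor that contains $e$ but not $f$, and let $f,g,h$ be the other three elements. Put $F=X\cup(T-e)$. Since $e\in\mathrm{cl}(F)$, the projection $K_F$ commutes with $\mathcal A_e$.

In $\Lambda_t$, take a linear functional $\chi$ with kernel $\langle F\rangle$. For $\lambda\in\mathbf F_4$, let $G_\lambda$ act on $K^s$ as $(-1)^{\operatorname{tr}(\lambda\chi(s))}$, where $\operatorname{tr}$ is the trace to $\mathbf F_2$. Then $K_F=\frac14\sum_\lambda G_\lambda$ on $\Lambda_t$. For $\lambda\ne0$, the operator $G_\lambda$ commutes with the Pauli operator at $f$ labeled $(\lambda\chi(v_f))^{-1}$ and anticommutes with the other two. The same holds at $g$ and $h$. Hence
$$G_\lambda=\sigma_f(x_\lambda)\sigma_g(y_\lambda)\sigma_h(z_\lambda)\,b_\lambda,$$
where $x_\lambda,y_\lambda,z_\lambda$ run through the three frames and $b_\lambda$ is a unitary on $\Lambda_t$ commuting with $\mathcal A_{\{f,g,h\}}$.

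Use primes for another summand $\Lambda_{t'}$, and suppose that $Z=\Lambda_t\sigma_e(u)\Lambda_{t'}\ne0$. In $K_FZ=ZK_F$, the coefficient of $\sigma_f(x_\lambda)\sigma_h(z'_\mu)$ gives
$$\langle z_\lambda,z'_\mu\rangle\;y_\lambda\otimes b_\lambda Z=\langle x_\lambda,x'_\mu\rangle\;y'_\mu\otimes Zb'_\mu.$$
So $\langle x_\lambda,x'_\mu\rangle\ne0$ implies that $y'_\mu$ and $y_\lambda$ are the same axis, which holds for at most one $\mu$. Thus $x_\lambda$ is one of the $x'_\mu$. The sum of the $\Lambda_t$ with a given frame at $f$ is therefore a summand of $K$, and Step 1 follows.

*Step 2: all $C_t$ are equal.*

The Pauli operators on $E-e$ in the common frames, taken modulo phases, form a group $\mathcal W$, which we write additively. The labeling of $\Lambda_t$ makes $\mathcal W$ an $\mathbf F_4$-space. Let $\omega_t$ be its multiplication by $\omega$. On each coordinate, $\omega_{t'}$ equals $\omega_t$ or $\omega_t^{-1}$.

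Suppose that $\Lambda_t\sigma_e(u)\Lambda_{t'}\ne0$, where $t=t'$ is allowed. Since $\sigma_e(u)$ commutes with $\mathcal A_{E-e}$, the set
$$\Sigma=\{w\in\mathcal W:\sigma^wQ_t\not\perp\sigma_e(u)Q_{t'}\}$$
is nonempty and invariant under translation by $C_{t'}$.

Use the notation of Lemma 14 for $\Lambda_t$, and let $X\subset E-e$. The space $\sigma^wQ_t$ lies in $K_X$ if $\partial w\in\langle X\rangle$, and is orthogonal to it otherwise. The space $\sigma_e(u)Q_{t'}$ lies in $K_X$ if $e\in\mathrm{cl}(X)$, and is orthogonal to it otherwise. So for $w\in\Sigma$ the two conditions are equivalent. In other words, $\partial w$ extends $(v_f)_{f\ne e}$ to a representation of $M$.

Such an extension $v_e$ is unique up to a scalar. Indeed, by (M4) any two are related by a semilinear map that fixes each line $\mathbf F_4v_f$ with $f\ne e$. If $M\backslash e$ is non-binary, this map fixes the cross ratio $\omega$ or $\bar\omega$ of a $U_{2,4}$-minor, so it is linear. If $M$ is binary, it has a representation fixed by conjugation, so the map can be chosen linear. In both cases it is a scalar, because $M\backslash e$ is connected. Hence
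$$\partial\Sigma\subset\mathbf F_4^*v_e.\tag{9}$$

It follows that $U=\partial C_{t'}$ is a subgroup of $\mathbf F_4v_e$ of order at most 2. Suppose that $|U|=2$. Let $E_1$ be the set of coordinates where $\omega_t=\omega_{t'}$, and let $E_2$ be the rest of $E-e$. Both are nonempty, since otherwise $U$ would be an $\mathbf F_4$-space. As $\omega+\bar\omega=1$, the map $P=\omega_t+\omega_{t'}$ is the coordinate projection onto $E_2$.

For $w\in C_t\cap C_{t'}$ we have $\partial Pw\in U$. This intersection has index 2 in $C_t$, so it spans $C_t$ over $\mathbf F_4$. Therefore
$$\langle E_1\rangle\cap\langle E_2\rangle=\partial PC_t\subset\mathbf F_4v_e.$$
Since $M\backslash e$ is 3-connected, one of $E_1,E_2$ is a single element $f$, and the intersection is $\mathbf F_4v_f$. Then $e$ and $f$ are parallel, which contradicts the 3-connectivity of $M$.

So $U=0$ and $C_t=C_{t'}$. The sum of the $\Lambda_t$ with a given code is thus a summand of $K$, which proves Step 2.

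*Step 3: the new qubit.*

Now $(K,Q)$ is itself a linear model of $M\backslash e$. Apply (9) with $K$ as the only summand. It gives $K_{\{e\}}\subset\bigoplus_{\lambda\in\mathbf F_4}K^{\lambda v_e}$, and equality holds by dimension. Each of the four spaces is an image of $Q$ under a unitary commuting with $\mathcal A_e$, so it is transversal. By Lemma 17 there is a labeled frame $(a_\lambda)$ at $e$ such that
$$Q'=\{\xi\in Q:\sigma_e(a_\lambda)\xi\in K^{\lambda v_e}\text{ for all }\lambda\}\ne0,$$
where $\sigma_e(a_0)$ means the identity. Since $\sigma_e(a_\mu)\sigma_e(a_\lambda)$ is a multiple of $\sigma_e(a_{\lambda+\mu})$, the operator $\sigma^w\sigma_e(a_\lambda)$ preserves $Q'$ whenever $\partial w=\lambda v_e$. These pairs $(w,\lambda)$ form a linear code of dimension $|E|-r(E)$, and Lemma 14(2) applies. □

**Proof** (Theorem 13) Let $M$ be 3-connected and non-regular, and use induction on $|E|$. If $M$ is non-binary, let $N$ be its largest whirl minor. Otherwise let $N$ be a minor isomorphic to $F_7$ or $F_7^*$. Such an $N$ exists by (M1).

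If $M=N$, we are done by Sect. 5 and Lemma 15. Otherwise, by (M2) and Lemma 15, we may assume that $M\backslash e$ is 3-connected and has an $N$-minor. It is rigid by induction, and Proposition 21 applies.

For the second claim, suppose that a non-quaternary matroid has a model. By (F4), so does a minor-minimal non-quaternary matroid, which is 3-connected and non-regular. That matroid then has a linear model, contradicting Lemma 14(1). □

## 7 Translation to entropies and to secret sharing

**Proof** (Theorem 9) The integer-valued function $r$ is submodular by strong subadditivity. Its increments lie in $[0,1]$, because $|S(e|X)|\le1$. So it defines a matroid $M$.

Purify $\rho$ by a system $R$, and let $R'$ be trivial. For a partition $E=X\sqcup\{e\}\sqcup Y$ we have $S(e|YR)=-S(e|X)$, so (3) holds. Thus $Q=\operatorname{supp}\rho$ gives a model of $M^*$ in $(\mathbf C^2)^{\otimes E}$, and $M$ is quaternary by Theorem 13. By (F1), $\dim Q=2^{2r(E)-|E|}=2^{S(E)}$. Hence $\rho$ is maximally mixed on $Q$. The same argument applies to every marginal $\rho_X$.

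Let $\Theta$ be the spin flip, the antiunitary that negates the three Pauli matrices on every qubit. For a circuit $X$ of $M$, the proper marginals of $\rho_X$ are maximally mixed. So its support is $P=\frac14(1+T)$, where $T$ is a real combination of Pauli operators with support exactly $X$. If $|X|$ were odd, then $\Theta P\Theta^{-1}=\frac12-P$ would have a negative eigenvalue. Thus $|X|$ is even, and $K_{E\setminus X}=P\otimes1$ is invariant under $\Theta$.

The sets $E\setminus X$ are the hyperplanes of $M^*$. For a basis $B$ of $M^*$, (F1) gives $Q=\bigcap_{b\in B}K_{B-b}$, so $Q$ is invariant under $\Theta$. Therefore $\operatorname{Tr}\rho\sigma^w=0$ for every $w$ of odd weight.

Any code $D$ representing $M$ satisfies (1) by definition. Hence, for every $X\subset E$,
$$\sum_{w\in\mathbf F_4^X}(\operatorname{Tr}\rho\sigma^w)^2=2^{|X|}\operatorname{Tr}\rho_X^2=|D\cap\mathbf F_4^X|.$$
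By Möbius inversion, $D$ has no word of odd weight, so it is self-orthogonal.

Let $M$ be 3-connected. The supports of two words of $D$ cannot meet in exactly one element, so $M$ is not regular by (M5). The model $Q$ is irreducible, because $\mathcal A_E$ is the full matrix algebra. By Theorem 13 it is linear, with a code $C$ representing $M^*$. So $Q$ lies in the span of the $\sigma^w$ with $w\in C^{\perp h}$.

The code $C^{\perp h}$ represents $M$, so by (M4) a change of labeling turns it into $D$. The span is then a commutative algebra whose minimal projections are the eigenspaces of $D$. These have the same dimension as $Q$, so $Q$ is one of them. □

The remaining ingredient is the Brickell–Davenport argument [2], extended to non-perfect schemes in [4]. Song and Cao [19] apply this idea to quantum entropies, using a lift that they attribute to Matúš. We prove the version that we need.

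**Lemma 22** *Let qubits $1,\dots,n$ be in a joint state with a system $T$, and let $I(A)$ be the mutual information between $T$ and $A$. If every $I(A)$ is an even integer and every qubit is essential, then every $S(A)-|A|$ is an even integer.*

**Proof** Put $r(A)=(S(A)+|A|)/2$. For $i\notin A$, let
$$\delta(i|A)=\tfrac12(S(i|A)+1),\qquad\delta'(i|A)=\tfrac12(S(i|A,T)+1).$$
Both lie in $[0,1]$ and are non-increasing in $A$, and $\delta-\delta'=(I(A+i)-I(A))/2$ is $0$ or $1$. If it is $1$, call $i$ *pivotal* for $A$. In that case $\delta=1$ and $\delta'=0$.

Suppose that $A$ is minimal with $r(A)\notin\mathbf Z$. Then $\delta(i|A-i)\notin\mathbf Z$ for all $i\in A$. Choose a minimal set $B$ disjoint from $A$ with $I(A\cup B)>I(B)$. One exists, because if $i\in A$ is pivotal for $B'$, then $B'\setminus A$ satisfies the inequality.

Each $b\in B$ is pivotal for $(A\cup B)-b$, since $I((A\cup B)-b)=I(B-b)<I(A\cup B)$. Hence $r(X\cup B)=r(X)+|B|$ for all $X\subset A$.

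Some $i\in A$ is pivotal for a subset of $(A\cup B)-i$. Then $\delta'(i|(A\cup B)-i)=0$, so $\delta(i|(A\cup B)-i)$ is an integer. But it equals $\delta(i|A-i)$, a contradiction. □

**Proof** (Theorem 3) Introduce qubits $s_j,s'_j$ for $j\in[k]$, forming sets $\Delta$ and $\Delta'$. Store $m_j$ in a Bell state of $s_j$ and $s'_j$, and put
$$\Omega=4^{-k}\sum_{\mathbf m}\beta_{\mathbf m}\otimes\rho_{\mathbf m},\qquad\beta_{\mathbf m}=\beta_{m_1}\otimes\dots\otimes\beta_{m_k}.$$
A set consisting of $A$, the complete pairs indexed by $J$, and $l$ unpaired qubits of $\Delta\cup\Delta'$ has entropy $S(m_J,A)+l$. By Definition 1 and the chain rule, $I(A)$ and $S(m_J|A)$ are even integers. So Lemma 22 shows that Theorem 9 applies to $\Omega$. Let $\hat M$ be its matroid, and let $\hat D$ be any code representing $\hat M$.

Equation (1) shows three things. A word of $\hat D$ vanishes at $s_j$ if and only if it vanishes at $s'_j$. No nonzero word is supported in $\Delta\cup\Delta'$. Finally, $D_S=\hat D\cap\mathbf F_4^{[n]}$ has codimension $k$ in $\hat D$, because $[n]$ is qualified.

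Let $D_R$ be the restriction of $\hat D$ to $[n]$. Its weights are even, so it is self-orthogonal. Let $g_j$ be the restriction of a word whose $\Delta$-part is the $j$th unit vector. Then (1) for $\Omega$ coincides with (2). In particular $S([n]\,|\,\mathbf m)=n-2\dim D_R$. This proves part 1.

The function in part 2 is the rank function of $M=\hat M/\Delta'$. Suppose that $M$ is 3-connected. Two circuits of $M$ meeting in just one participant would give non-orthogonal words of $\hat D$, so $M$ is not regular by (M5).

Let $P_{\mathbf m}$ be the support of $\rho_{\mathbf m}$. The support $Q=\sum_{\mathbf m}\beta_{\mathbf m}\otimes P_{\mathbf m}$ of $\Omega$ gives a model of $\hat M^*$. Since $\Delta'$ is independent in $\hat M$, forgetting its qubits gives a model of $M^*$ on the same space. A summand is given by a projection on $\Delta'$ that commutes with $Q$. It then commutes with the maximally entangled state $\beta_{\mathbf m}$, so it is a scalar. Thus the model is irreducible, and it is linear by Theorem 13.

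After local unitaries, therefore, $Q=\sum_{w\in D}\sigma^w\otimes b_w$, where $D$ represents $M$ and the $b_w$ act on $\Delta'$. We may take for $\hat D$ the code obtained from $D$ by repeating the coordinates in $\Delta$.

Then $P_{\mathbf m}=\operatorname{Tr}_{\Delta\Delta'}(\beta_{\mathbf m}Q)$ is a sum of eigenspaces of $D_R$. Likewise $\sum_{\mathbf m}P_{\mathbf m}=\operatorname{Tr}_{\Delta\Delta'}Q$ is a sum of eigenspaces of $D_S$. The latter has dimension $\dim Q=2^n/|D_S|$, so it is a single eigenspace, and it contains exactly $4^k$ eigenspaces of $D_R$. Hence these are the $P_{\mathbf m}$, in some order. Since $\Omega$ is maximally mixed on $Q$, each $\rho_{\mathbf m}$ is maximally mixed on $P_{\mathbf m}$. □

**Proof** (Corollary 4) Sufficiency follows from (2). For necessity, discard the inessential participants, apply Theorem 3, and extend the codes by zeros on the discarded coordinates. □

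**Proof** (Theorem 8) As above, we may assume that all participants are essential. This is automatic when the matroid is connected. Since $S(A+0)=S(A)\pm1$, Lemma 22 shows that Theorem 9 applies to the joint state of $0$ and the shares. By (1),
$$I(A)=2\left(\dim D\cap\mathbf F_4^{A+0}-\dim D\cap\mathbf F_4^A\right),$$
so the access structure is the port of the matroid of $D$.

Conversely, a self-orthogonal $D$ has no word of weight one. So the maximally mixed state on an eigenspace of $D$ is maximally mixed on qubit $0$, and it is the Choi state of a channel. The same formula shows that this channel is a perfect scheme with the stated access structure.

Finally, the access structure determines the matroid by (M6). If the matroid is 3-connected, Theorem 9 determines the Choi state up to local unitaries. □

## 8 Conclusion

For one-qubit shares, the hermitian construction of [9, 10] realizes the access structure of every perfect scheme for a two-bit secret, and of every symbolwise perfect ramp scheme. When the matroid is 3-connected, it gives the only such schemes up to local unitaries and a renaming of the secrets. The same codes classify perfect sharing of one qubit.

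We have not classified ramp schemes that leak part of a symbol, nor the encodings for matroids that are not 3-connected. By Remark 7, Gottesman's question for shares of larger dimension needs a different answer.
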